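\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\LD}{\mathrm{LD}_k}
\newcommand{\MD}{\mathrm{MD}_k}

\title{Private List Learnability without Ramsey Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Moran, Schefler and Tsubari proved that a differentially private
$k$-list learner needs $\Omega(\log^\star d)$ examples if the class has
$k$-Littlestone dimension or $k$-monotone dimension at least $d$. They treat the
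two dimensions separately, by means of two different Ramsey theorems.

We derive both bounds from one short reduction from the interior point problem.
The proof is self-contained and uses no Ramsey theorem. Its only tools are group
privacy and second moment estimates. It also needs weaker hypotheses: error and
failure probability $\frac1{2(k+1)}$, and $(1,\frac1{50m})$-differential privacy
on $m$ examples. The constant in the bound does not depend on $k$.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits how much the output of a learning
algorithm can depend on any one training example. Some classes that are easy to
learn become impossible to learn under this constraint. This paper gives an
elementary explanation of two such impossibility results.

\paragraph{Private learning and online learning.}
A binary class is privately PAC learnable exactly when its Littlestone dimension
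is finite, that is, when it is online learnable \cite{ALMM19,BLM20}. The lower
bound of \cite{ALMM19} uses Ramsey's theorem to find a part of the domain on which
the learner essentially acts through comparisons. Fioravanti et al.\
\cite{FHMST24} proved a Ramsey theorem for trees in order to extend it to partial
classes and infinite label spaces.

\paragraph{List learning.}
A $k$-list learner may name $k$ labels for each point, and it errs only if all of
them are wrong. Hanneke, Moran, Schefler and Tsubari \cite{HMST25} found two
obstructions to private list learning: deep shattered $(k+1)$-ary trees, and
monotone functions with $k+1$ labels on a long line. For $k\ge2$ a class can
contain either one without the other. They handle the first with a Ramsey theorem
for trees and the second with Ramsey's theorem for hypergraphs, and they suggest
that the two techniques are incomparable. This leads to the following question.

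\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\emph{Is there one elementary argument
behind both obstructions?}}}
\end{center}

\paragraph{Our contribution.}
We give such an argument. In both cases we draw a random sequence of blocks of
points, train the learner on a few of the blocks, and locate the last block at
which its hypothesis behaves unusually. This privately finds an interior point of
the indices of the training blocks, which a short induction of Bun, Nissim,
Stemmer and Vadhan \cite{BNSV15} rules out. Only the blocks and the meaning of
``unusually'' differ between the two cases.

\paragraph{Organization.}
After stating the results and reviewing earlier work, we explain the idea in
Section~\ref{sec:highlights} and fix definitions in Section~\ref{sec:prelim}.
Section~\ref{sec:proof} contains the whole proof of the lower bound.
Section~\ref{sec:online} deduces the comparison with online learning.

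\subsection{Main Results}

We write $\LD$ and $\MD$ for the $k$-Littlestone and $k$-monotone dimensions. The
domain $\cX$ and the label space $\cY$ may be infinite.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $d\ge2$, and let $\cC\subseteq\cY^\cX$ satisfy $\LD(\cC)\ge d$ or
$\MD(\cC)\ge d$. Suppose that $\cA$ is a
$\bigl(\frac1{2(k+1)},\frac1{2(k+1)}\bigr)$-accurate $k$-list learner for $\cC$
that uses $m$ examples and is $\bigl(1,\frac1{50m}\bigr)$-DP. Then
\[
  \log^\star d\le 4m+\log^\star m+O(1).
\]
In particular, $m=\Omega(\log^\star d)$. Both implied constants are universal.
\end{theorem}

Theorem~\ref{thm:main} contains the two main lower bounds of \cite{HMST25}, since
each of its hypotheses is weaker than theirs:
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
 & error and failure probability & $\epsilon$ & $\delta$\\ \hline
\cite{HMST25}, for $\LD$ & $\frac{k!}{10^4(k+1)^{k+2}}$
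  & $\log\bigl(1+\frac1{400k^2}\bigr)$ & $\frac1{200k^2m^2}$\\
\cite{HMST25}, for $\MD$ & $\frac1{200k(k+1)}$
  & $0.1$ & $\frac1{6(200km)^4\log^2(200km)}$\\
Theorem~\ref{thm:main}, for both & $\frac1{2(k+1)}$ & $1$ & $\frac1{50m}$
\end{tabular}
\end{center}
Their qualitative conclusions follow.

\begin{corollary}[\cite{HMST25}]\label{cor:main}
Every DP PAC $k$-list learnable class has finite $\LD$ and finite $\MD$, and is
therefore online $k$-list learnable. For every $k\ge2$, some online $k$-list
learnable class with $k+1$ labels is not DP PAC $k$-list learnable.
\end{corollary}

\subsection{Related Work}

\paragraph{Private learning.}
The interior point problem and its $\log^\star$ lower bound come from
\cite{BNSV15}, as does the device of running a private PAC learner on a resampled
database. Lemma~\ref{lem:ipp} is their induction. We include its proof, arranged
so that all inputs are increasing. The idea of choosing a random branch of a tree
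and reporting the deepest interval on which the hypothesis is accurate is due to
\cite{FHMST24}, and \cite{HMST25} adapted it to lists.

More is now known for total binary classes. Dharangutte and Sanyal \cite{DS26}
prove the lower bound for thresholds with $\delta\le c/m$. They keep the Ramsey
step and replace the packing step by the discrete Hilbert inequality. For
$\delta=m^{-2}$, Yu, Deng and Liu \cite{YDL27} and Dharangutte and Sanyal
\cite{DS27} gain a further factor of $\log\log^\star d$, in the course of
characterizing private sample complexity. We do not recover that factor. Bounds
for binary classes do not apply directly when $k\ge2$, since a list can then hold
both labels.

\paragraph{Averages at a random scale.}
A bounded sequence has nearly the same average on the two halves of a random
dyadic interval of random scale. This fact underlies Drucker's density prediction
theorem \cite{Dru13}; see also Qiao and Valiant \cite{QV19}.
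Inequality~\eqref{eq:scale} below is a version of it, with the standard
telescoping proof.

\section{Technical Highlights}\label{sec:highlights}

We are given private numbers $s_1<\dots<s_n$ in $[N]$, and we want to use the
learner to output a number between $s_1$ and $s_n$.

\paragraph{Littlestone trees.}
Cut a random branch into $N$ long blocks, and train the learner on the uniform
distribution over blocks $s_1,\dots,s_n$. An accurate hypothesis has small loss on
at least one of these blocks. The blocks below block $s_n$ could have been drawn
after the hypothesis, so on them it does no better than guessing. Hence the last
block with small loss has its index between $s_1$ and $s_n$.

\paragraph{Monotone functions.}
Now the blocks are random intervals $I_1<\dots<I_N$. We label
$I_{s_1},\dots,I_{s_n}$ monotonically, using all $k+1$ labels equally often. A
hypothesis omits some label at every point. If the omitted label had the same
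distribution on all the training blocks, the loss would be at least
$\frac1{k+1}$. So accuracy forces this distribution to change at or after block
$s_1$. We choose each interval at a random scale, which makes a noticeable change
after block $s_n$ unlikely. Hence the last change is an interior point.

\subsection{Comparison to \cite{HMST25}}

For trees, \cite{HMST25} first pass to an empirical learner and represent each
$s_i$ by a single training example. Accuracy must then be spread from isolated
examples to a whole interval. This step is the reason for their Ramsey theorem on
$(k+1)$-ary trees, for comparison-based loss, and for the analysis of runs of
$k+1$ distinct labels. We represent $s_i$ by a \emph{distribution} over a block.
Accuracy on some block then follows from the PAC guarantee by averaging, and the
step disappears.

For monotone functions, \cite{HMST25} give a separate proof through hypergraph
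Ramsey theory, a jump in the prediction probabilities, and a packing argument
based on binary search. We reuse the reduction for trees and add one variance
computation.

\section{Preliminaries}\label{sec:prelim}

Let $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean norm, and
$\log^\star x$ for the number of applications of $\log_2$ that bring $x$ to at
most $1$.

\subsection{List Learning}

A \emph{hypothesis} $h$ assigns to each $x\in\cX$ a set $h(x)$ of $k$ labels. Its
loss on a distribution $\cD$ is $L_\cD(h)=\Pr_{(x,y)\sim\cD}[y\notin h(x)]$. We
only use finitely supported distributions. Such a distribution is
\emph{realizable} if one concept of $\cC$ agrees with its whole support. A learner
$\cA$ on $m$ examples is \emph{$(\alpha,\beta)$-accurate} if, for every realizable
$\cD$,
\[
  \Pr_{S\sim\cD^m,\;h\sim\cA(S)}[L_\cD(h)\ge\alpha]\le\beta .
\]

We have $\LD(\cC)\ge d$ if $\cC$ \emph{shatters} a complete $(k+1)$-ary tree of
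depth $d$. In such a tree each internal vertex carries a point of $\cX$, its
outgoing edges carry distinct labels, and the $d$ labeled examples along any
branch agree with some concept of $\cC$.

We have $\MD(\cC)\ge d$ if there are an ordered set of $d$ points and an ordered
set of $k+1$ labels such that every nondecreasing map from the former to the
latter extends to a concept of $\cC$.

\subsection{Differential Privacy}

An algorithm $\cM$ is \emph{$(\epsilon,\delta)$-DP} if
$\Pr[\cM(S)\in E]\le e^\epsilon\Pr[\cM(S')\in E]+\delta$ for every event $E$ and
all inputs $S,S'$ that differ in one coordinate. This property survives
post-processing, and it survives averaging over randomness that is independent of
the input. A class is \emph{DP PAC $k$-list learnable} if it has
$(1,o(1/m))$-DP learners whose error and failure probability tend to $0$ as
$m\to\infty$.

\paragraph{Interior point problem.}
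An input to $\mathrm{IP}(n,N)$ is a strictly increasing tuple
$\vec s=(s_1,\dots,s_n)\in[N]^n$. An algorithm outputs an element of $[N]$, and it
\emph{succeeds} if the output lies in $[s_1,s_n]$. Privacy is required only among
increasing tuples.

\section{Private $k$-List-Learnability Implies that Both Dimensions Are Finite}
\label{sec:proof}

Throughout this section $\cC$ and $\cA$ are as in Theorem~\ref{thm:main}, and
\[
  \alpha=\frac1{2(k+1)} .
\]
The following definition records what the reduction needs from the random blocks.

\begin{definition}[Cascade]
Let $n\le N$. An \emph{$(n,N)$-cascade} for $\cC$ consists of
\begin{itemize}
\itemsep0em
\item independent, finitely valued random variables
  $\omega=(\omega_1,\dots,\omega_N)$;
\item for each $i\in[n]$ and each \emph{level} $s\in[N]$, a distribution
  $\cD_{i,s}$ on $\cX\times\cY$ determined by $\omega_1,\dots,\omega_s$;
\item a rule that decides, from $\omega$ and a hypothesis $h$ alone, which levels
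  $h$ \emph{flags}.
\end{itemize}
We require two properties.
\begin{itemize}
\item[(C1)] For every $\omega$ and all $s_1<\dots<s_n$, the mixture
  $\cD_{\vec s}=\frac1n\sum_{i=1}^n\cD_{i,s_i}$ is realizable, and every $h$ with
  $L_{\cD_{\vec s}}(h)<\alpha$ flags some level $s\ge s_1$.
\item[(C2)] For every fixed $h$, $s$ and $\omega_1,\dots,\omega_{s-1}$, the
  probability over $\omega_s,\dots,\omega_N$ that $h$ flags $s$ is at most
  $\frac1{4N}$.
\end{itemize}
\end{definition}

The first two lemmas show that a private learner excludes long cascades. The other
two build a cascade from each dimension.

\begin{lemma}[Interior points are hard, after \cite{BNSV15}]\label{lem:ipp}
For an integer $b\ge3$, let $N_1=b$ and $N_{n+1}=(b+1)^{N_n+1}$. If an
$(\epsilon,\delta)$-DP algorithm for $\mathrm{IP}(n,N_n)$ succeeds with
probability at least $\rho$ on every input, then
$\rho\le n(e^\epsilon/b+\delta)$.
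\end{lemma}

\begin{lemma}[Reduction]\label{lem:reduction}
If $\cC$ has an $(n,N)$-cascade with $n\ge m$, then some
$(m,\frac6{50m})$-DP algorithm for $\mathrm{IP}(n,N)$ succeeds with probability at
least $\frac12$ on every input.
\end{lemma}

\begin{lemma}[Trees]\label{lem:tree}
Let $n\le N$. If $\LD(\cC)\ge16(k+1)N^2$, then $\cC$ has an $(n,N)$-cascade.
\end{lemma}

\begin{lemma}[Monotone functions]\label{lem:monotone}
Let $n\le N$, with $n$ a multiple of $k+1$, and let $Q=320(k+1)^2N^3$. If
$\MD(\cC)\ge2^{2Q^N}$, then $\cC$ has an $(n,N)$-cascade.
\end{lemma}

The large value $\epsilon=m$ in Lemma~\ref{lem:reduction} is harmless, because we
are free to take $b$ much larger than $e^m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To make the constants independent of $k$, we first check that $m\ge k+1$. As
$d\ge2$, there are an example $(x,y)$, a point $x'$, and $k+1$ labels $y'$ for
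which $\{(x,y),(x',y')\}$ is realizable. (Take the root of the tree and a child,
or take two points $x<x'$ and let $y$ be the least label.) When $\cA$ is run on
$m$ copies of $(x,y)$, one of these labels $y'$ is missing from $h(x')$ with
probability at least $\frac1{k+1}=2\alpha$. Put mass $\alpha$ on $(x',y')$ and the
rest on $(x,y)$. Accuracy gives
$\alpha\ge2\alpha(1-\alpha)^m\ge2\alpha(1-\alpha m)$, so $m\ge k+1$.

We can therefore choose a multiple $n$ of $k+1$ with $m\le n\le2m$. Let
$b=\lceil4ne^m\rceil$ and $N=N_n$, so that $k+1\le n\le N$. If $\cC$ had an
$(n,N)$-cascade, Lemmas~\ref{lem:ipp} and~\ref{lem:reduction} would give
\[
  \frac12\le n\Bigl(\frac{e^m}b+\frac6{50m}\Bigr)\le\frac14+\frac{12}{50}<\frac12 .
\]
So it has none, and Lemmas~\ref{lem:tree} and~\ref{lem:monotone} yield
$d<2^{2(320N^5)^N}$. Thus $\log^\star d\le\log^\star N+O(1)$. Finally,
$N_{j+1}\le(N_j+1)^{N_j+1}\le2^{2^{N_j}}$ for all $j$, whence
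$\log^\star N\le2n+\log^\star b\le4m+\log^\star m+O(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ipp}}

\begin{proof}
Let $\eta=e^\epsilon/b+\delta$ and call the algorithm $\cM$. We use induction on
$n$. For $n=1$, some $s\in[b]$ has $\Pr[\cM(1)=s]\le1/b$, and privacy gives
$\rho\le\Pr[\cM(s)=s]\le\eta$.

Now let $\cM$ be an algorithm for $\mathrm{IP}(n+1,N_{n+1})$. Put $N=N_n$, and
identify $[N_{n+1}]$ with $\{0,\dots,b\}^{N+1}$ in lexicographic order. For a
string $z$, let $z^{(s)}$ be $z$ with every digit after the first $s$ replaced by
$0$. Define an algorithm $\cM'$ for $\mathrm{IP}(n,N)$ as follows. On input
$\vec s$, draw $z$ uniformly from $\{1,\dots,b\}^{N+1}$ and compute
\[
  v=\cM\bigl(z^{(s_1)},\dots,z^{(s_n)},z\bigr).
\]
This tuple is increasing because $z$ has no zero digit. Output the largest
$t\in[N]$ such that $v$ and $z$ share their first $t$ digits, or $1$ if there is
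none. For fixed $z$, changing one $s_i$ changes one coordinate of the tuple, so
$\cM'$ is $(\epsilon,\delta)$-DP.

With probability at least $\rho$ we have $z^{(s_1)}\le v\le z$. Then $v$ and $z$
share their first $s_1$ digits, and the output is at least $s_1$. The output
exceeds $s_n$ only if $v_{s_n+1}=z_{s_n+1}$. To bound the probability of this
event, replace the last coordinate $z$ of the tuple by
$z_1\cdots z_{s_n}1\cdots1$. The new tuple is increasing and is independent of
$z_{s_n+1}$, so on it the event has probability at most $1/b$. Applying privacy
for each $z$ and averaging, the event has probability at most $\eta$ on the
original tuple. Hence $\cM'$ succeeds with probability at least $\rho-\eta$ on
every input, and $\rho-\eta\le n\eta$ by induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
On input $\vec s$, draw $\omega$, then $S\sim\cD_{\vec s}^{\,m}$, then
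$h\sim\cA(S)$. Output the largest level that $h$ flags, or $1$ if there is none.

\emph{Utility.} By accuracy and (C1), the output is at least $s_1$ with
probability at least $1-\alpha\ge\frac34$. The distribution $\cD_{\vec s}$ depends
only on $\omega_1,\dots,\omega_{s_n}$. So for $s>s_n$ the tuple
$(h,\omega_1,\dots,\omega_{s-1})$ is independent of $(\omega_s,\dots,\omega_N)$,
and by (C2) level $s$ is flagged with probability at most $\frac1{4N}$. By a union
bound, the output exceeds $s_n$ with probability at most $\frac14$.

\emph{Privacy.} Fix $\omega$, so that the output is a fixed function of $h$. Let
$\vec s$ and $\vec s\,'$ differ only in coordinate $i$. Each example is drawn by
first choosing one of the $n$ components of the mixture. Couple the two samples
$S,S'$ by making the same choices, and by using the same example whenever the
component is not $i$. Then $S$ and $S'$ differ in at most $J$ positions, where
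$J\sim\mathrm{Bin}(m,1/n)$. Let $\delta=\frac1{50m}$. For any outcome of the
coupling and any event $E$, applying the privacy of $\cA$ at most $J$ times gives
\[
  \Pr[\cA(S)\in E]\le e^J\Pr[\cA(S')\in E]+\delta\sum_{j=0}^{J-1}e^j
  \le e^m\Pr[\cA(S')\in E]+e^J\delta .
\]
Average over the coupling and use
$\E e^J=\bigl(1+\frac{e-1}n\bigr)^m\le e^{e-1}<6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}

\begin{proof}
Let $l=16(k+1)N=8N/\alpha$, and take a shattered tree of depth $Nl$. Choose a
branch uniformly at random and cut it into $N$ blocks of $l$ consecutive labeled
examples. Let $\omega_s\in\{0,\dots,k\}^l$ list the turns taken in block $s$. For
every $i$, let $\cD_{i,s}$ be the uniform distribution $\cD_s$ on block $s$. Say
that $h$ flags $s$ if $L_{\cD_s}(h)<\alpha$.

\emph{Property (C1).} The mixture is supported on one branch, so it is realizable.
If its loss is below $\alpha$, then so is the loss of some component $\cD_{s_i}$.

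\emph{Property (C2).} At each internal vertex, carrying a point $x$, mark exactly
one outgoing edge whose label is not in $h(x)$. Whatever the earlier turns were,
the branch follows the marked edge with probability $\frac1{k+1}=2\alpha$. So the
number $Z$ of marked edges in block $s$ has law $\mathrm{Bin}(l,2\alpha)$. Since
$L_{\cD_s}(h)\ge Z/l$, Chebyshev's inequality gives
\[
  \Pr[h\text{ flags }s]\le\Pr[Z<\alpha l]\le\frac{2\alpha l}{(\alpha l)^2}
  =\frac1{4N}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone}}

\begin{proof}
Note that $Q=80N^3/\alpha^2$. Let $R_s=Q^{N+1-s}$ and
$H=R_1+\dots+R_N\le2Q^N$. Identify $2^H$ of the points witnessing the monotone
dimension with $\{0,1\}^H$ in lexicographic order, and identify the witnessing
labels with $0<\dots<k$.

Let $\omega_s$ be a string of fair bits whose length is uniform in
$\{0,\dots,R_s-1\}$. Define, by concatenation,
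\[
  w_1=\omega_1,\qquad w_{s+1}=w_s\,1\,\omega_{s+1},\qquad
  I_s=\{x\in\{0,1\}^H: x\text{ begins with }w_s0\}.
\]
We have $|w_s0|\le R_1+\dots+R_s\le H$, so $I_s$ is nonempty. All points of later
blocks begin with $w_s1$, so $I_1<\dots<I_N$. Fix labels $y_1\le\dots\le y_n$ among
which each of $0,\dots,k$ occurs equally often. Let $\cD_{i,s}$ be uniform on
$I_s\times\{y_i\}$.

Given $h$, let $g(x)$ be the least label in $\{0,\dots,k\}$ that is missing from
$h(x)$. For a string $w$ of length at most $H$, let $p(w)\in\mathbb R^{k+1}$ be
the probability vector of $g(x)$, where $x$ is uniform among the points beginning
with $w$. Say that $h$ flags $s$ if
\[
  s<N\quad\text{and}\quad\|p(w_{s+1}0)-p(w_s0)\|>\alpha/N .
\]

\emph{Property (C1).} Giving $I_{s_i}$ the label $y_i$ for all $i$ extends to a
nondecreasing map, so $\cD_{\vec s}$ is realizable. Suppose that $h$ flags no
level $s\ge s_1$. Then each $p(w_{s_i}0)$ is within distance $\alpha$ of
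$q=p(w_N0)$, and so
\[
  L_{\cD_{\vec s}}(h)\ge\frac1n\sum_{i=1}^np(w_{s_i}0)_{y_i}
  \ge\frac1n\sum_{i=1}^nq_{y_i}-\alpha=\frac1{k+1}-\alpha=\alpha .
\]

\emph{Property (C2).} Fix $h$, a level $s<N$, and $\omega_1,\dots,\omega_{s-1}$.
Then $w_s=u\,\omega_s$ for a fixed string $u$. We claim that if
$1\le t\le R_{s+1}+1$ and $\tau\in\{0,1\}^t$ is uniform and independent of
$\omega_s$, then
\begin{equation}\label{eq:scale}
  \E\|p(w_s\tau)-p(w_s)\|^2\le t/R_s .
\end{equation}
The bound on $t$ ensures that $|w_s\tau|\le H$. To prove the claim, let
$\Phi_r=\E\|p(u\sigma)\|^2\in[0,1]$, where $\sigma$ is uniform in $\{0,1\}^r$. The
mean of $p(w_s\tau)$ over $\tau$ is $p(w_s)$. Hence, conditioned on
$|\omega_s|=r$, the left side of \eqref{eq:scale} equals $\Phi_{r+t}-\Phi_r$. The
average over $r$ telescopes:
\[
  \frac1{R_s}\sum_{r=0}^{R_s-1}(\Phi_{r+t}-\Phi_r)
  =\frac1{R_s}\sum_{j=0}^{t-1}(\Phi_{R_s+j}-\Phi_j)\le\frac t{R_s}.
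\]

We apply \eqref{eq:scale} twice. The string $w_s0$ is $w_s\tau$ with $t=1$,
conditioned on $\tau=0$, an event of probability $\frac12$. Given
$|\omega_{s+1}|$, the string $w_{s+1}0=w_s1\omega_{s+1}0$ is $w_s\tau$ with
$t=|\omega_{s+1}|+2\le R_{s+1}+1$, conditioned on $\tau$ beginning with $1$ and
ending with $0$, an event of probability $\frac14$. Therefore
\[
  \E\|p(w_s0)-p(w_s)\|^2\le\frac2{R_s}\le\frac2Q,\qquad
  \E\|p(w_{s+1}0)-p(w_s)\|^2\le\frac{4(R_{s+1}+1)}{R_s}\le\frac8Q .
\]
It follows that $\E\|p(w_{s+1}0)-p(w_s0)\|^2\le2(2+8)/Q=20/Q$. By Markov's
inequality, $h$ flags $s$ with probability at most
$20N^2/(\alpha^2Q)=\frac1{4N}$.
\end{proof}

\section{Private versus Online List Learnability}\label{sec:online}

A class is \emph{online $k$-list learnable} if some online learner that predicts
$k$ labels per round makes a bounded expected number of mistakes on all realizable
sequences. This holds if and only if $\LD(\cC)<\infty$ \cite{MSTY23}.

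\begin{proof}[Proof of Corollary~\ref{cor:main}]
A DP PAC $k$-list learnable class has a learner that satisfies the hypotheses of
Theorem~\ref{thm:main} for some $m$, so both of its dimensions are finite.

For the separation we recall the example of \cite{HMST25}. Let $k\ge2$, and take
all nondecreasing maps $\mathbb N\to\{0,\dots,k\}$. Here $\MD=\infty$, so the class
is not privately $k$-list learnable. An online learner can omit the label $1$
until it first errs, say at $x^*$. The label of $x^*$ is then $1$. From that round
on, it omits $k$ at points $x\le x^*$ and omits $0$ at points $x>x^*$, and it never
errs again.
\end{proof}

\end{document}
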